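# On the Number of Gaussians a Topology-Aware Generative Model Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based defenses project an input onto the high-density region of a generative model. Jang, Jha and Jha argued that this region should share the topology of the data, and used a latent mixture with one Gaussian per class. We ask which topologies a mixture of $k$ Gaussians can supply. When the dimension is unrestricted, its superlevel sets have exactly the homotopy types of compact polyhedra in $\mathbb R^{k-1}$. This determines the least number of latent Gaussians needed for any data manifold in a sufficiently high-dimensional space. For $d$-dimensional data, $d\ge1$, that number is at most $2d+1$, however many classes there are. We also determine how robust such topology can be. For fixed $k$, the largest number of homology classes that survive a change of threshold by a factor $e^\delta$ has order $(\log(1/\delta))^{2k-2}$.

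## 1 Introduction

The Invert-and-Classify (INC) defense replaces an input by a nearby point that a generative model considers likely, and classifies that point (Ilyas et al., 2017; Samangouei et al., 2018). Jang, Jha and Jha (2020) studied this defense through density superlevel sets. A useful superlevel set should contain the data manifold and keep its classes apart. An invertible generator preserves the topology of a latent superlevel set, so the required topology must already be present in that set.

Their latent distributions are Gaussian mixtures. Their arguments assume that a superlevel set of a mixture of $k$ Gaussians has at most $k$ components (proof of their Theorem 2), each of them contractible (their Appendix D.4). Neither assumption holds in general. This leaves a question:

> Which shapes can a superlevel set of a mixture of $k$ Gaussians have, and how many Gaussians does a given data manifold need?

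We show that the answer is governed by an **embedding dimension**. Two Gaussians produce any number of components, three produce any graph up to homotopy, and five produce any finitely presented fundamental group.

**Contributions and Roadmap.** Section 2 discusses earlier work, and Section 3 attaches to each mixture a function on a simplex, which we call its profile. Section 4 states the results.

- Every smooth function on the simplex is a limit of rescaled profiles (Theorem 1).
- This classifies the homotopy types of superlevel sets (Theorem 2).
- Their persistent Betti numbers obey a sharp, dimension-free bound (Theorem 3).
- We find the exact number of Gaussians that an invertible generator needs (Theorem 4).

Section 5 gives examples. Appendix A lists the standard facts we use, and Appendix B contains the proofs.

## 2 Related work

### 2.1 Topography of Gaussian mixtures

The closest work is that of Ray and Lindsay (2005). They showed that the critical points of a mixture of $k$ Gaussians lie on a *ridgeline manifold* parametrized by a $(k-1)$-simplex, and that their indices can be read off there. The necessity half of our classification is a homotopical form of their reduction. Our main contribution is the converse: the dimension of this simplex is the only obstruction.

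Later work has mostly counted critical points. A mixture can have more modes than components (Carreira-Perpiñán and Williams, 2003; Edelsbrunner et al., 2013). Two Gaussians in $\mathbb R^n$ can have $n+1$ modes, and no more (Ray and Ren, 2012). Améndola et al. (2019) gave general bounds. Nguyen (2026) improved the upper bound to $O_k(n^k)$, and removed the dependence on $n$ when all covariances are equal. Améndola and Rodriguez (2026) and Okuno (2026) proved that the critical set is always finite.

By the result of Ray and Ren, no bound on all modes is dimension-free for general covariances. Theorem 3 gives such a bound for persistent features, in every homological degree, with a matching construction. We know of no earlier classification of the superlevel sets, and no earlier bound of this kind.

### 2.2 Topology of generative models

Topological constraints on flows are surveyed by Papamakarios et al. (2021). Draxler et al. (2024) showed that volume-preserving flows with a standard Gaussian prior are not universal. Van Hulst et al. (2026) build latent spaces with prescribed topology. We keep a Euclidean latent space and a Gaussian mixture prior.

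### 2.3 Sources of the techniques

Lemma 1 is a case of Toland's duality for differences of convex functions, whose homotopical form appears in Zhang (2026). Our constructions use the classical representation of entropy as an integral of parallel sums, familiar from the theory of operator monotone functions. Bounding persistence by local polynomial approximation and Mayer–Vietoris follows Yomdin (1985) and Buhovsky et al. (2022). The squared logarithm arises for the same reason as Newman's (1964) root-exponential rate of rational approximation. Our generator is a version of Klee's (1955) shearing trick.

## 3 Background

### 3.1 Mixtures and superlevel sets

A *$k$-mixture* on $\mathbb R^n$ is a function
$$p(x)=\sum_{i=1}^k e^{-P_i(x)},$$
where each $P_i$ is a quadratic polynomial with positive definite Hessian $A_i$. We do not require total mass one, since normalizing only rescales thresholds. The mixture is *diagonal* if every $A_i$ is diagonal. It is *uniform* if every $e^{-P_i}$ has integral $1/k$.

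For $\lambda>0$, let $L_{p,\lambda}=\{p\ge\lambda\}$. A single Gaussian has convex superlevel sets, so we assume $k\ge2$ except in Theorem 4. Unless stated otherwise, homology has coefficients in a fixed field.

### 3.2 The profile of a mixture

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$ and $\Delta^\circ$ its relative interior. We identify their affine hull with $\mathbb R^{k-1}$. Let $S(q)=-\sum_i q_i\log q_i$.

**Definition 1 (Profile).** The *energy* $\Psi$ and the *profile* $F$ of $p$ are the functions on $\Delta$ given by
$$\Psi(q)=\min_x\sum_i q_iP_i(x),\qquad F(q)=S(q)-\Psi(q).$$

The energy is smooth and concave. The minimizer $x^*(q)$ is the ridgeline map of Ray and Lindsay. In the other direction, we have the posterior $\pi(x)=(e^{-P_i(x)}/p(x))_i\in\Delta^\circ$.

**Lemma 1.** For every $c\in\mathbb R$, the map $\pi$ is a homotopy equivalence from $\{\log p\ge c\}$ to $\{q\in\Delta^\circ:F(q)\ge c\}$. The same holds with strict inequalities.

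Since $\pi$ does not depend on $c$, these equivalences commute with the inclusions between levels.

## 4 Topological properties of Gaussian latent distributions

### 4.1 Main theorems

Our first result says that, up to scale and approximation, a profile can be anything.

**Theorem 1.** Let $f$ be a smooth function on $\mathbb R^{k-1}$, let $K\subset\Delta^\circ$ be compact, and let $\eta>0$. There are $\varepsilon>0$ and a uniform diagonal $k$-mixture whose profile satisfies
$$|F/\varepsilon-f|<\eta\ \text{ on }\Delta,\qquad \|\nabla F/\varepsilon-\nabla f\|<\eta\ \text{ on }K.$$

The proof rests on two observations. Energies form a convex cone, because concatenating coordinates adds them. The chain rule for entropy then shows that $S$ lies in the closure of this cone, and stays there under small perturbations in a dense set of directions.

**Theorem 2.** For a nonempty space $X$, the following are equivalent.

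1. $X$ is homotopy equivalent to a superlevel set of a $k$-mixture in some dimension.
2. $X$ is homotopy equivalent to a compact polyhedron in $\mathbb R^{k-1}$.
3. For every sufficiently large $n$, $X$ is homotopy equivalent to a superlevel set, at a regular value, of a uniform diagonal $k$-mixture on $\mathbb R^n$.

### 4.2 Topology that survives a change of threshold

By Theorem 2, Betti numbers are unbounded for fixed $k$. However, a defense cannot rely on features that exist only in an extremely narrow range of thresholds.

**Definition 2 (Persistent capacity).** Let
$$B_j(k,\delta)=\sup\ \operatorname{rank}\big[H_j(L_{p,e^\delta\lambda})\to H_j(L_{p,\lambda})\big],$$
where the supremum runs over all dimensions, all $k$-mixtures $p$ and all $\lambda>0$.

**Theorem 3.** There are constants $c_k,C_k,\delta_k>0$ such that, for $0\le j\le k-2$,
$$c_k\Big(\log\frac1\delta\Big)^{2k-2}\ \le\ B_j(k,\delta)\ \le\ C_k\Big(\log\frac1\delta\Big)^{2k-2}.$$
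The upper bound holds for $0<\delta\le1/e$. The lower bound holds for $0<\delta\le\delta_k$ and is achieved by uniform diagonal mixtures. For $j\ge k-1$, we have $B_j(k,\delta)=0$.

The upper bound makes no assumption on the dimension, weights, means or condition numbers.

### 4.3 Application to generative models

Let the data manifold $M\subset\mathbb R^n$ be a nonempty compact smooth $d$-dimensional submanifold, possibly with boundary. Its connected components are the classes. Let $U$ be an open neighborhood that retracts onto $M$, such as the $r$-neighborhood for small $r$.

**Definition 3 (Capturing a manifold).** A mixture $p$ and a homeomorphism $G$ of $\mathbb R^n$ *capture $M$ in $U$ with margin $\delta\ge0$* if, for some $\lambda>0$,
$$M\subset G(L_{p,e^\delta\lambda})\qquad\text{and}\qquad G(L_{p,\lambda})\subset U.$$
If no margin is mentioned, we take $\delta=0$.

The set $G(L_{p,\lambda})$ then has the Inclusion and Separation properties of Jang, Jha and Jha: it contains $M$, and none of its components meets two classes. If $G$ preserves volume, this set is exactly the $\lambda$-superlevel set of the generated density.

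Recall that a space $P$ *dominates* $M$ if some composite $M\to P\to M$ is homotopic to the identity. Put
$$\kappa(M)=1+\min\{D\ge0:\text{some compact polyhedron in }\mathbb R^D\text{ dominates }M\}.$$
An *additive coupling layer* adds a smooth function of one block of coordinates to the remaining block (Dinh et al., 2014). It preserves volume.

**Theorem 4.**

1. If a $k$-mixture and a homeomorphism capture $M$ in $U$, then $k\ge\kappa(M)$.
2. Suppose $n\ge n_0$, where $n_0$ depends only on the diffeomorphism type of $M$. Then $M$ is captured in every such $U$ by a uniform diagonal $\kappa(M)$-mixture and a generator made of two additive coupling layers and a rotation.

Using few Gaussians for complicated data forces the margin to be small.

**Corollary 1.** If a $k$-mixture and a homeomorphism capture $M$ with margin $\delta\in(0,1/e]$, then the total Betti number of $M$ is $O_k((\log(1/\delta))^{2k-2})$. If $M$ consists of $l$ contractible classes and $n$ is large enough in terms of $k,l,d$, then the best margin is
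$$\exp\!\big(-\Theta_k(l^{1/(2k-2)})\big)\qquad\text{as }l\to\infty.$$

## 5 Examples

We illustrate the theorems with three questions.

**(Q1)** How many Gaussians do familiar data manifolds need?

**(Q2)** Is one Gaussian per class necessary?

**(Q3)** What does capturing guarantee for INC?

**(A1)** The first two rows below are the manifold types used by Jang, Jha and Jha.

| Data manifold | $\kappa(M)$ |
|---|---|
| Two or more arcs (two-moons, spirals) | $2$ |
| Any number of circles | $3$ |
| Any number of closed orientable surfaces | $4$ |
| Closed surfaces, at least one nonorientable | $5$ |
| Any number of $d$-spheres or $d$-tori, $d\ge1$ | $d+2$ |

The upper bounds come from the usual embeddings. For the lower bounds, the homology of $M$ is a direct summand of that of any dominating space. By Alexander duality, a compact polyhedron in $\mathbb R^D$ has no reduced homology in degrees at least $D$. For $D=3$, its integral $H_1$ is also torsion-free. In general, Whitney's embedding theorem gives $\kappa(M)\le2d+1$ for $d\ge1$.

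Every finite 2-complex is homotopy equivalent to a polyhedron in $\mathbb R^4$ (a theorem of Stallings; see Dranišnikov and Repovš, 1993). Hence every finitely presented group is the fundamental group of a superlevel set of five Gaussians. Four do not suffice, since they cannot produce torsion in $H_1$.

**(A2)** No. Theorem 2 gives a 2-mixture with exactly $l$ components at some threshold, and a dilation of the density moves this threshold to any prescribed value. With $G$ the identity, the component count agrees with that of any target having one component for each of $l$ classes. Theorem 2 of Jang, Jha and Jha therefore fails for general covariances. Their thesis that the latent distribution must carry enough topology survives in Theorem 4 and Corollary 1.

**(A3)** Let $U$ be the $r$-neighborhood of $M$, and let $d_{\rm cw}$ be the least distance between two classes. Suppose that $\hat x$ is within $t$ of a class and that $2t+r<d_{\rm cw}$. A nearest point of $G(L_{p,\lambda})$ to $\hat x$ is within $t$ of $\hat x$, because this set contains $M$. It is also within $r$ of some class. By the triangle inequality, that class is the correct one.

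## 6 Conclusion

Up to homotopy, the superlevel sets of $k$ Gaussians are the compact polyhedra in $\mathbb R^{k-1}$. The number of latent Gaussians that a manifold needs is therefore set by an embedding dimension, while its Betti numbers limit the achievable margin.

Our obstructions hold in every dimension. Our constructions use high dimension and anisotropic covariances, and they match superlevel sets without controlling likelihood. We make no claim that training finds them. The least ambient dimension for a given shape, and the dependence on $k$ of the constants in Theorem 3, are not determined here.

## Appendix A. Mathematical background

**(F1) Polyhedra and domains.** Compact polyhedra in $\mathbb R^D$ and compact smooth codimension-zero submanifolds of $\mathbb R^D$ have the same homotopy types. This follows from regular neighborhoods and smooth triangulation.

**(F2) Critical levels** (Łojasiewicz, 1984). Let $p$ be real-analytic, with compact superlevel sets at positive levels, and let $\lambda>0$. Every $\lambda'<\lambda$ close enough to $\lambda$ is a regular value, and the gradient flow deformation retracts $L_{p,\lambda'}$ onto $L_{p,\lambda}$.

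**(F3) Concave functions** (Rockafellar, 1970, Theorem 25.7). If differentiable concave functions on an open convex set converge pointwise to a differentiable function, then their gradients converge uniformly on compact subsets.

**(F4) Semialgebraic sets.** A subset of $\mathbb R^D$ defined by weak polynomial inequalities whose degrees sum to $m\ge1$ has total Betti number $O_D(m^D)$ (Milnor, 1964). By the Mayer–Vietoris spectral sequence, the total Betti number of a finite union of compact semialgebraic sets is at most the sum of those of the intersections of its nonempty subfamilies.

**(F5) Čech cohomology.** On compact metric spaces, $\check H^*$ is homotopy invariant and satisfies Mayer–Vietoris for closed covers. It agrees with singular cohomology on compact semialgebraic sets. For compact $\emptyset\ne Y\subsetneq\mathbb S^D$, Alexander duality identifies reduced $H_j(\mathbb S^D\setminus Y)$ with reduced $\check H^{D-1-j}(Y)$, compatibly with inclusions.

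**(F6) Extensions and projections.** Let $M$ be a compact smooth manifold, possibly with boundary.

- If a map from a closed subset of a metric space to $M$ extends to the whole space, then so does every homotopic map (Borsuk).
- A continuous map between Euclidean spaces that is smooth on a compact submanifold is uniformly approximable by smooth maps agreeing with it there (Whitney).
- If $M\subset\mathbb R^n$ has dimension $d$ and $n\ge2d+1$, then some orthogonal projection onto a $(2d+1)$-dimensional subspace embeds $M$ (Whitney).

## Appendix B. Proofs

### B.1 Proof of Lemma 1

We prove a slightly more general statement, which is used again in B.3.

**Lemma 2.** Let $X,Y$ be convex subsets of Euclidean spaces, and let $E:X\times Y\to\mathbb R$ be concave in each variable separately. Suppose that $u(x)=\max_yE(x,y)$ and $v(y)=\max_xE(x,y)$ are attained at continuous maps $y(x)$ and $x(y)$. Then these maps are inverse homotopy equivalences between $\{u\ge c\}$ and $\{v\ge c\}$, and between $\{u>c\}$ and $\{v>c\}$.

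*Proof.* We have $v(y(x))\ge E(x,y(x))=u(x)$, and symmetrically $u(x(y))\ge v(y)$. So the maps take each set into the other. For $x'$ on the segment from $x$ to $x(y(x))$, concavity gives $u(x')\ge E(x',y(x))\ge u(x)$. The straight-line homotopy therefore stays in the superlevel set. The other composite is treated in the same way. ∎

Apply Lemma 2 on $\mathbb R^n\times\Delta^\circ$ to
$$E(x,q)=S(q)-\sum_iq_iP_i(x)=\log p(x)-\mathrm{KL}(q\,\|\,\pi(x)).\tag{1}$$
The maximum over $q$ is $\log p(x)$, attained at $\pi(x)$. The maximum over $x$ is $F(q)$, attained at $x^*(q)$. This proves Lemma 1. ∎

### B.2 Proof of Theorem 1

Let $\mathcal C$ be the closure in $C(\Delta)$ of the set of energies of diagonal $k$-mixtures, in all dimensions. Then $\mathcal F=S-\mathcal C$ is the closure of the set of their profiles.

Requiring uniformity does not change these sets. Indeed, append a coordinate $t$ and add $\sigma_it^2$ to $P_i$, with $\sigma_i>0$. This leaves $\Psi$ unchanged, and multiplies the integral of $e^{-P_i}$ by any positive factor we choose. The same operation raises the dimension as much as desired.

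Multiplying all the $P_i$ by a positive constant scales the energy. Forming $P_i(x)+P_i'(x')$ on a product space adds two energies. Taking $P_i(t)=t^2+c_i$ gives any linear function. Thus $\mathcal C$ is a closed convex cone containing the linear functions.

Extend entropy to nonnegative vectors of any length by
$$S(z)=\Big(\sum_i z_i\Big)\log\sum_i z_i-\sum_i z_i\log z_i,$$
and write $h(\alpha,\beta)=S(\alpha,\beta)$. Put $\rho_0(s)=\min(1,1/s)$. For continuous $\rho$ with $\rho/\rho_0$ bounded, define
$$I_\rho(\alpha,\beta)=\int_0^\infty\frac{\alpha\beta}{\alpha+s\beta}\,\rho(s)\,ds\qquad(\alpha,\beta\ge0),$$
where the fraction is $0$ at $\alpha=\beta=0$. Integrating over $(0,1)$ and $(1,\infty)$ separately gives
$$I_{\rho_0}(\alpha,\beta)=\alpha\log\frac{\alpha+\beta}{\alpha}+\beta\log\frac{\alpha+\beta}{\beta}=h(\alpha,\beta).\tag{2}$$

**Lemma 3.** The set $\mathcal F$ is convex and contains all linear functions. It also contains $q\mapsto I_\rho(a\cdot q,b\cdot q)$ whenever $|\rho|\le\rho_0$ and $a,b\in\mathbb R^k_{\ge0}$ satisfy $a_i+b_i\le1$ for all $i$.

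*Proof.* First let $a,b$ be any nonnegative vectors, and put $\alpha=a\cdot q$ and $\beta=b\cdot q$. For $s,\eta>0$, the univariate quadratics
$$P_i(t)=s^{-1}(a_i+\eta)t^2+b_i(t-1)^2$$
have energy $(\alpha+\eta)\beta/(\alpha+\eta+s\beta)$. Letting $\eta\to0$ gives $\alpha\beta/(\alpha+s\beta)\in\mathcal C$.

This fraction is jointly continuous in $(q,s)$ and is at most $\min(\beta,\alpha/s)$. Hence $I_\rho(\alpha,\beta)$ is a uniform limit of Riemann sums over compact ranges of $s$. It follows that
$$I_\rho(\alpha,\beta)\in\mathcal C\qquad\text{whenever }\rho\ge0.\tag{3}$$
In particular $h(\alpha,\beta)\in\mathcal C$. We have the telescoping identity
$$S(z_1,\dots,z_m)=\sum_{i=2}^m h(z_1+\dots+z_{i-1},z_i).$$
So the entropy of any list of nonnegative linear forms in $q$ lies in $\mathcal C$. Thus $S\in\mathcal C$, and the first assertion follows.

Now suppose $c_i:=1-a_i-b_i\ge0$, and put $\gamma=c\cdot q$. Compute the entropy of the $k\times3$ array with rows $(q_ia_i,q_ib_i,q_ic_i)$, first by rows and then by columns. Writing $aq$ for the entrywise product, we get
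$$S(q)+\sum_iq_iS(a_i,b_i,c_i)=h(\alpha,\beta)+h(\alpha+\beta,\gamma)+S(aq)+S(bq)+S(cq).$$
The sum on the left is linear in $q$, and every term on the right lies in $\mathcal C$. Therefore $S-h(\alpha,\beta)\in\mathcal C$. If $|\rho|\le\rho_0$, then (2) and (3) give
$$S-I_\rho(\alpha,\beta)=\big(S-h(\alpha,\beta)\big)+I_{\rho_0-\rho}(\alpha,\beta)\in\mathcal C.\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal T$ be the linear span of the linear functions and of the functions
$$q\mapsto I_\rho(a\cdot q,\,1-a\cdot q),\qquad a\in[0,1]^k,\quad\rho\in C_c^\infty(0,\infty).$$
These functions are smooth on $\Delta$. By Lemma 3, every sufficiently small multiple of each of them, of either sign, lies in $\mathcal F$. By convexity, each $g\in\mathcal T$ satisfies $\varepsilon g\in\mathcal F$ for all small $\varepsilon>0$.

We claim that $\mathcal T$ approximates $f$ in the $C^1$ norm on $\Delta$. Fix $a$ and put $t=a\cdot q$. Take $\rho$ to be the $m$-th derivative of a mollifier concentrating at $s=1$, where $m\ge0$. Integration by parts shows that $I_\rho(t,1-t)$ converges in $C^1[0,1]$ to
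$$(-1)^m\,\partial_s^m\frac{t(1-t)}{t+s(1-t)}\Big|_{s=1}=m!\,t(1-t)^{m+1}.$$
Together with $1$ and $t$, these limits span all polynomials in $t$. As $a$ varies over $[0,1]^k$, the powers $(a\cdot q)^m$ span all homogeneous polynomials of degree $m$. So the $C^1$ closure of $\mathcal T$ contains all polynomials, and hence contains $f$.

Choose $g\in\mathcal T$ within $\eta/2$ of $f$ in $C^1$, and $\varepsilon>0$ with $\varepsilon g\in\mathcal F$. There are energies $\Psi_m$ of uniform diagonal mixtures converging uniformly to $S-\varepsilon g$. By (F3), their gradients converge uniformly on $K$. For large $m$, the profile $S-\Psi_m$ has the required properties. ∎

### B.3 Proof of Theorem 2

Clearly (3) implies (1).

**(2) implies (3).** By (F1) and scaling, we may take $X$ to be a compact smooth domain $N\subset\Delta^\circ$. Write $N=\{f\ge0\}$, with $f$ smooth and $0$ a regular value. Let $K\subset\Delta^\circ$ be a compact neighborhood of $N$, and apply Theorem 1.

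For small $\eta$, all the functions $(1-t)f+tF/\varepsilon$ with $0\le t\le1$ are negative on $\Delta\setminus\operatorname{int}K$ and have $0$ as a regular value. Their superlevel sets at $0$ are therefore isotopic. So $\{F\ge0\}$ is diffeomorphic to $N$, and Lemma 1 gives $L_{p,1}\simeq N$.

It remains to check regularity. If $\nabla p(x)=0$, then $x=x^*(\pi(x))$. By (1), $\pi(x)$ is then a critical point of $F$ with value $\log p(x)$. Hence $1$ is a regular value of $p$. Appending coordinates as in B.2 preserves $F$ and gives every larger dimension.

**(1) implies (2).** By (F2), we may take $X=L_{p,\lambda}$ with $\lambda=e^c$ a regular value. The set in Lemma 1 may approach $\partial\Delta$, so we add a barrier.

Choose $\eta>0$ smaller than every coordinate of every point of the compact set $\pi(X)$. Let $\chi\ge0$ be a smooth convex function on $(0,\infty)$ that vanishes on $[\eta,\infty)$ and tends to infinity at $0$. Put $\Phi(q)=\sum_i\chi(q_i)$ and $E'=E-\Phi$.

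The function $E'(x,\cdot)$ has negative definite Hessian and tends to $-\infty$ at $\partial\Delta$. So it has a unique maximizer, which depends smoothly on $x$. Its maximum $u(x)$ is at most $\log p(x)$. For $x\in X$, equality holds and the maximizer is $\pi(x)$. Thus $\{u\ge c\}=X$, and Lemma 2 gives
$$X\simeq N:=\{q\in\Delta^\circ:F(q)-\Phi(q)\ge c\}.$$
The set $N$ is compact.

Suppose that $q$ is a critical point of $F-\Phi$ at level $c$, and let $x=x^*(q)$. Both partial gradients of $E'$ vanish at $(x,q)$. By concavity, $q$ maximizes $E'(x,\cdot)$, so $u(x)=c$. Hence $x\in X$, $q=\pi(x)$ and $\log p(x)=c$. But $\nabla\log p(x)=\nabla_xE(x,\pi(x))=0$, contradicting regularity.

So $N$ is a compact smooth domain in $\mathbb R^{k-1}$, and (F1) applies. ∎

### B.4 Proof of Theorem 3

Write $D=k-1$ and $\Lambda=\log(1/\delta)$. Vanishing in degrees $j\ge D$ follows from Theorem 2.

**Lower bound.** We construct a profile that oscillates $m^2$ times along each of $D$ axes, with amplitude $e^{-O(m)}$.

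For $t>1$, $|\operatorname{Re}\nu|<1$ and $\nu\ne0$, Euler's beta integral and partial fractions give
$$\int_0^\infty\frac{\sigma^\nu\,d\sigma}{(\sigma+t)(\sigma+1)}=\frac{\pi\,(t^\nu-1)}{(t-1)\sin\pi\nu}.$$
Let $m$ be a large integer, and set
$$\tau=e^{-3m},\qquad\omega=2\pi m,\qquad\rho(s)=\frac{\tau}{\tau+s}\cos\Big(\omega\log\frac s\tau\Big).$$
Then $|\rho|\le\rho_0$. Substitute $s=\tau\sigma$ and take the real part of the formula at $\nu=i\omega$. For $y=\log(\alpha/(\tau\beta))>0$, this gives
$$I_\rho(\alpha,\beta)=\frac{\pi\tau}{\sinh\pi\omega}\cdot\frac{\beta\sin\omega y}{1-e^{-y}}.\tag{4}$$

By Lemma 3, the function $F_\infty(q)=D^{-1}\sum_{i=1}^DI_\rho(q_i,q_k)$ lies in $\mathcal F$. Put $y_i=\log(q_i/(\tau q_k))$ and $z_i=my_i-\frac14$. The coordinates $z$ identify $\Delta^\circ$ with $\mathbb R^D$.

The region $\Omega=\{y\in[m,2m]^D\}$ is a cube of side $m^2$ in these coordinates. On $\Omega$, both $q_k$ and $1-e^{-y_i}$ equal $1+O_k(e^{-m})$. So (4) gives
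$$\frac{F_\infty}{\varepsilon}=\sum_{i=1}^D\cos2\pi z_i+O_k(e^{-m})\quad\text{on }\Omega,\qquad\varepsilon=\frac{\pi e^{-3m}}{D\sinh(2\pi^2m)}.$$
Since $3+2\pi^2<23$, we have $\varepsilon\ge e^{-23m}$ for large $m$. For such $m$, choose a uniform diagonal mixture whose profile satisfies
$$\Big|F/\varepsilon-\sum_i\cos2\pi z_i\Big|\le\tfrac14\quad\text{on }\Omega.$$

Fix $0\le j\le D-1$, and consider the two spheres
$$\Gamma=\partial\big([0,1]^{j+1}\big)\times\{0\}^{D-j-1},\qquad\Gamma'=\{\tfrac12\}^j\times\partial\big([-\tfrac12,\tfrac12]^{D-j}\big).$$
On $\Gamma$, at least $D-j$ coordinates are integers, so the sum of cosines is at least $D-2j$. On $\Gamma'$, at least $j+1$ coordinates lie in $\mathbb Z+\frac12$, so the sum is at most $D-2j-2$.

The cube bounded by $\Gamma$ meets $\Gamma'$ once, transversally. It misses every other translate of $\Gamma'$ by $2\mathbb Z^D$. For large $m$, at least $(m^2/3)^D$ such translates of the pair $(\Gamma,\Gamma')$ fit in $\Omega$. Their linking matrix is diagonal with entries $\pm1$. Hence the translates of $\Gamma$ are independent in the reduced homology of the complement of the translates of $\Gamma'$.

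Put $c=\varepsilon(D-2j-\frac54)$. The translates of $\Gamma$ lie in $\{F\ge c+\varepsilon\}$, and those of $\Gamma'$ miss $\{F\ge c\}$. By Lemma 1, $B_j(k,\delta)\ge(m^2/3)^D$ whenever $\delta\le\varepsilon$. Taking $m=\lfloor\Lambda/23\rfloor$ proves the lower bound.

**Upper bound.** The difficulty is that the derivatives of $\Psi$ have no uniform bound. Concavity compensates for this on sublevel sets, so we treat those first and then dualize. Let $V_c=\{q\in\Delta:F(q)\le c\}$.

**Lemma 4.** For every $k$-mixture, every $c$ and $0<\delta\le1/e$, the restriction $\check H^*(V_{c+\delta})\to\check H^*(V_c)$ has rank $O_k(\Lambda^{2D})$.

*Proof.* Adding a constant to all the $P_i$, we may assume $c=0$. We may also assume $V_0\neq\emptyset$. The entropy of a mixture of two distributions is at most their mean entropy plus the entropy of the weights. Together with the concavity of $\Psi$, this gives
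$$F\big((1-s)q+sq'\big)\le(1-s)F(q)+sF(q')+h(s,1-s)\qquad(0\le s\le1).\tag{5}$$

*Step 1: bounding the energy from above.* Suppose $F(q')\le-\Lambda$ for some $q'$. We have
$$h(s,1-s)-s\Lambda\le\log(1+e^{-\Lambda})\le\delta.$$
By (5), $V_0$ contracts to $q'$ inside $V_\delta$, and the rank is at most one. We may therefore assume $F>-\Lambda$ everywhere. Then
$$\Psi\le K_0:=\Lambda+\log k\quad\text{on }\Delta.$$

*Step 2: reducing to few scales.* Let $T_i=\max_{q\in V_\delta}q_i$. This is positive because $V_\delta$ is a neighborhood of $V_0$ in $\Delta$. For each $i$, choose a point attaining $T_i$, and let $q^\circ$ be the average of these $k$ points. Then $T_i/k\le q_i^\circ\le T_i$. Since $\Psi\ge-\delta$ on $V_\delta$, concavity gives $F(q^\circ)\le1+\log k$.

Using $h(s,1-s)\le2\sqrt s$, choose $s_0=c'_k\delta^2$ such that
$$s(1+\log k)+h(s,1-s)\le\delta/3\qquad(0\le s\le s_0).$$
By (5), the homotopy $q\mapsto(1-s)q+sq^\circ$, for $0\le s\le s_0$, keeps $V_0$ inside $V_{\delta/3}$. It ends in the box
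$$\Pi=\prod_i[s_0T_i/k,\,T_i].$$
It is thus enough to find a compact semialgebraic set $Z$ with total Betti number $O_k(\Lambda^{2D})$ such that
$$V_{\delta/3}\cap\Pi\subset Z\subset V_\delta.\tag{6}$$

Consider the cells
$$Q=\Delta\cap\prod_i\big[(2/3)^{m_i+1},(2/3)^{m_i}\big],\qquad m_i\in\mathbb Z_{\ge0},$$
that meet $\Pi$. They cover $\Delta\cap\Pi$. Each $m_i$ has $O_k(\Lambda)$ possible values. In each cell some $m_i$ is $O_k(1)$, because every probability vector has a coordinate at least $1/k$. So there are $O_k(\Lambda^D)$ cells. Each meets at most $3^k$ cells.

*Step 3: approximation on a cell.* Let $r$ maximize $\Psi$ on $Q$, and put $x_0=x^*(r)$. For $q\in Q$, the vector $u=q-r$ satisfies $|u_i|\le r_i/2$. Write $A(u)=\sum_iu_iA_i$, and define
$$\ell=\sum_iu_iP_i(x_0),\qquad\zeta=A(r)^{-1/2}\sum_iu_i\nabla P_i(x_0),\qquad W=A(r)^{-1/2}A(u)A(r)^{-1/2}.$$
All three are linear in $u$. The matrix $W$ is symmetric, and $\|W\|\le\frac12$ because $-\frac12A(r)\preceq A(u)\preceq\frac12A(r)$. Since $\sum_ir_i\nabla P_i(x_0)=0$, completing the square gives
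$$\Psi(q)=\Psi(r)+\ell-R,\qquad R=\tfrac12\zeta^T(I+W)^{-1}\zeta\ge0.$$

In particular, $\ell$ is the differential of $\Psi$ at $r$. As $r$ maximizes $\Psi$ on the convex set $Q$, we have $\ell\le0$ there. Therefore
$$R\le\Psi(r)-\Psi(q)\le K_0+F(q).$$

The polynomial $R_m=\frac12\zeta^T\sum_{i=0}^{m-1}(-W)^i\zeta$ has degree at most $m+1$. Diagonalizing $W$ shows that $|R-R_m|\le2^{-m}R$. The Taylor polynomial $S_m$ of $S$ at $r$, of degree $m\ge1$, satisfies
$$|S-S_m|\le\sum_ir_i\sum_{t>m}\frac{2^{-t}}{t(t-1)}\le2^{-m}.$$
Hence the polynomial $F_Q=S_m-\Psi(r)-\ell+R_m$ satisfies
$$|F_Q-F|\le2^{-m}(1+K_0+F)\quad\text{on }Q.\tag{7}$$

*Step 4: counting.* Choose $m=O_k(\Lambda)$ with $2^{-m}(2+K_0)\le\delta/3$. By (7), $F\le\delta/3$ implies $F_Q\le2\delta/3$. Also $F>\delta$ implies $F_Q>2\delta/3$, because $F-2^{-m}(1+K_0+F)$ is strictly increasing in $F$. So
$$Z=\bigcup_Q\{q\in Q:F_Q(q)\le2\delta/3\}$$
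satisfies (6).

Only $O_k(\Lambda^D)$ subfamilies of these sets have nonempty intersection. Each intersection is defined in $\mathbb R^D$ by $O_k(1)$ inequalities of degree $O_k(\Lambda)$. By (F4), the total Betti number of $Z$ is $O_k(\Lambda^{2D})$. ∎

We now pass to superlevel sets. Call an increasing family $(X_c)$ of compact sets *controlled* if it satisfies the conclusion of Lemma 4, with a constant depending only on $k$.

If $(X_c)$, $(X'_c)$ and $(X_c\cap X_c')$ are controlled, then so is $(X_c\cup X'_c)$. To see this, consider the classes on the union at level $c+\delta$ that vanish on both $X_{c+\delta/2}$ and $X'_{c+\delta/2}$. They form a subspace of codimension $O_k(\Lambda^{2D})$. By Mayer–Vietoris, their restrictions to level $c+\delta/2$ come from the cohomology of the intersection. By naturality, their restrictions to level $c$ span a space of dimension $O_k(\Lambda^{2D})$.

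The restriction of $F$ to a face of $\Delta$ is the profile of a submixture. By Lemma 4, the intersection of $V_c$ with any face is controlled (for vertices and the empty face this is trivial). Faces intersect in faces, so induction on the number of faces gives the same for any union of faces. In particular, $V_c\cap\partial\Delta$ is controlled.

In the sphere $\mathbb S^D=\mathbb R^D\cup\{\infty\}$, the set $\mathbb S^D\setminus\Delta^\circ$ is a fixed closed ball. It meets $V_c$ in $V_c\cap\partial\Delta$. Therefore
$$Y_c=V_c\cup(\mathbb S^D\setminus\Delta^\circ)$$
is controlled. The complement of $Y_c$ is $\{q\in\Delta^\circ:F(q)>c\}$. By (F5) and Lemma 1, the map
$$H_j(\{\log p>c+\delta/2\})\to H_j(\{\log p>c\})$$
has rank $O_k(\Lambda^{2D})$. Here the rank is zero if the first set is empty, and passing from reduced to unreduced homology adds at most one. For $\lambda=e^c$, the map in Definition 2 factors through this one. ∎

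### B.5 Proofs for Section 4.3

**Lemma 5.** Let $p_0$ be a uniform diagonal $k$-mixture on $\mathbb R^{n_1}$, and let $\lambda_0>0$ and $\delta\ge0$. Suppose there are continuous maps
$$\psi_0:M\to\{p_0>e^\delta\lambda_0\},\qquad\varphi_0:L_{p_0,\lambda_0}\to M$$
with $\varphi_0\psi_0$ homotopic to the identity. If $n\ge n_1+4d+2$, then $M$ is captured in $U$ with margin $\delta$ by a uniform diagonal $k$-mixture and a generator made of two additive coupling layers and a rotation.

*Proof.* Put $s=2d+1$. By (F6), after a rotation, projection to the last $s$ coordinates embeds $M$ as a submanifold $M'\subset\mathbb R^s$. So
$$M=\{(\sigma(w),w):w\in M'\}$$
for a smooth map $\sigma:\mathbb R^s\to\mathbb R^{n-s}$. We regard $\psi_0$ as defined on $M'$ and $\varphi_0$ as taking values in $M'$. We may take $\psi_0$ to be smooth, since its target is open.

*Turning the domination into a retraction.* Let $p_1$ be the product of $p_0$ with a standard Gaussian density in $n-s-n_1\ge s$ new coordinates. Let $\lambda_1$ be $\lambda_0$ times the peak value of that Gaussian. For small $\theta>0$, the map
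$$\psi(w)=(\psi_0(w),\theta w,0)$$
embeds $M'$ in $\{p_1>e^\delta\lambda_1\}$. Extend it to a smooth map $\mathbb R^s\to\mathbb R^{n-s}$.

The set $L_{p_1,\lambda_1}$ projects into $L_{p_0,\lambda_0}$. Following this projection by $\varphi_0$ gives a map to $M'$ whose restriction to $\psi(M')$ is homotopic to $\psi^{-1}$. By (F6), $\psi^{-1}$ itself extends to a map $L_{p_1,\lambda_1}\to M'$. Tietze's theorem and smooth approximation now give a smooth $\varphi:\mathbb R^{n-s}\to\mathbb R^s$ such that
$$\varphi(\psi(w))=w\quad(w\in M'),\qquad\big(\sigma(\varphi(x)),\varphi(x)\big)\in U\quad(x\in L_{p_1,\lambda_1}).\tag{8}$$

*The generator.* Multiply $p_1$ by a standard Gaussian density in $s$ further coordinates to get $p_2$ on $\mathbb R^n$, and define $\lambda_2$ as before. For $\eta>0$, put $p(z)=\eta^{-n}p_2(z/\eta)$ and $\lambda=\eta^{-n}\lambda_2$. On $\mathbb R^{n-s}\times\mathbb R^s$, define
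$$G(x,v)=\big(x+\sigma(w)-\eta\psi(w),\ w\big),\qquad w=v+\varphi(x/\eta).$$
This is a composite of two additive coupling layers.

For $w\in M'$, the point $(\eta\psi(w),0)$ lies in $L_{p,e^\delta\lambda}$, and $G$ sends it to $(\sigma(w),w)$. So $M\subset G(L_{p,e^\delta\lambda})$.

Every point of $L_{p,\lambda}$ has the form $(\eta x,\eta v)$ with $(x,v)$ in the compact set $L_{p_2,\lambda_2}$. For such points, $x\in L_{p_1,\lambda_1}$. As $\eta\to0$, the image $G(\eta x,\eta v)$ converges uniformly to $(\sigma(\varphi(x)),\varphi(x))$. By (8), these limits form a compact subset of $U$. Hence $G(L_{p,\lambda})\subset U$ for small $\eta$. ∎

*Proof of Theorem 4.* If $M$ is captured, the retraction $U\to M$ makes $M$ a retract of $G(L_{p,\lambda})$, which is homeomorphic to $L_{p,\lambda}$. By Theorem 2, a compact polyhedron in $\mathbb R^{k-1}$ dominates $M$. So $k\ge\kappa(M)$.

Conversely, take $k=\kappa(M)$. Theorem 2 gives a uniform diagonal mixture $p_0$ and a regular value $\lambda_0$ such that $L_{p_0,\lambda_0}$ dominates $M$. This choice does not depend on the embedding of $M$. By regularity, the inclusion $\{p_0>\lambda_0\}\subset L_{p_0,\lambda_0}$ is a homotopy equivalence. So Lemma 5 applies with $\delta=0$.

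When $k=1$, both arguments use the convexity of the superlevel sets in place of Theorem 2. ∎

*Proof of Corollary 1.* The identity of $M$ factors as
$$M\to G(L_{p,e^\delta\lambda})\to G(L_{p,\lambda})\to M.$$
So the $j$-th Betti number of $M$ is at most $B_j(k,\delta)$. Summing over $j$ gives the first statement. A pair that captures $M$ with some margin also does so with every smaller margin. For $l$ classes with $l$ large, the margin is therefore at most $\exp(-\Omega_k(l^{1/(2k-2)}))$.

For the converse, take $\delta=\exp(-Cl^{1/(2k-2)})$, with $C$ large in terms of $k$. Apply Theorem 3 with $j=0$ and gap $2\delta$. It gives a uniform diagonal mixture $p_0$ and $l$ points of $\{p_0>e^\delta\lambda_0\}$ lying in distinct path components of $L_{p_0,\lambda_0}$. By Theorem 2, the path components of this set are relatively open.

Let $\psi_0$ send the $i$-th class to the $i$-th point. Let $\varphi_0$ be constant on each path component, sending the component of the $i$-th point into the $i$-th class. Since the classes are contractible, $\varphi_0\psi_0$ is homotopic to the identity. Lemma 5 completes the proof. ∎
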